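# Measurement complexity of semi-tensor product-based one-bit compressed sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-tensor product-based one-bit compressed sensing, an $m\times n$ matrix and a dither vector turn a signal of length $nk$ into $mk$ signs. This paper studies how small $m$ can be for $s$-sparse unit signals, $2\le s\le nk$, and an error $\varepsilon$ below an absolute constant. The decoder knows the dithers and has unlimited running time.

Put $L=\log\binom{n+s}{s}$. For noiseless recovery of all signals, we construct a design with $O(L/\varepsilon)$ rows and prove that every design needs $\Omega(L+L/(\varepsilon\log 2n))$. Thus the optimal order at fixed accuracy is $L$. For Gaussian matrices with dithers independent of the matrix, and $s\ge n$, the lower bound improves to $\Omega(L/\varepsilon)$. For recovery of a fixed signal with probability $9/10$, under independent bit flips of probability in $[1/4,1/2)$, we determine the optimal $m$ up to absolute constants in all parameters.

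**Keywords:** 1-Bit compressed sensing, Semi-tensor, Lower bound, Dither, Plank problem

## 1 Introduction

One-bit compressed sensing (1-bit CS) reconstructs a sparse vector from the signs of linear measurements [2]. For $s$-sparse unit vectors in $\mathbb R^n$, Jacques et al. [3] showed that $s/\varepsilon$ Gaussian measurements, up to logarithmic factors, give uniform error $\varepsilon$. Acharya et al. [4], refining a counting argument from [3], proved that every matrix needs $\Omega(s\log(n/s)+s/\varepsilon)$ rows. Dithers make the norm observable [5] and allow non-Gaussian matrices [6]. Recently, Chen et al. [7] obtained nearly sharp lower bounds for approximately sparse signals under sub-Gaussian designs.

To save storage, Hou and Liu [1] brought the semi-tensor product (STP) model of Xie et al. [8] into 1-bit CS. One $m\times n$ matrix then acts on $k$ interleaved blocks of the signal. Suppose that each bit is correct with probability $p$. For a Gaussian matrix and a fixed signal, their stated guarantee corresponds to

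$$m=O\left(\frac{s\log(nk)}{(2p-1)^2\varepsilon^2}\right). \tag{1}$$

They leave the theoretical choice of $k$ open. The closest other analysis known to us, by Maly and Palzer [9], treats block-diagonal measurements of jointly sparse blocks with equal or nearly equal norms. Neither paper gives a lower bound.

In the STP model the block norms are unknown and range over many scales. This paper measures what that costs. Put

$$r=\min(s,n),\qquad L=\log\binom{n+s}{s}.$$

For $2\le s\le nk$ and sufficiently small $\varepsilon$, our contributions are the following.

- For noiseless uniform recovery, $O(L/\varepsilon)$ rows suffice, and $\Omega(L+L/(\varepsilon\log 2n))$ are necessary for every matrix and dither (Theorem 1). When $s\ge n$ and $\varepsilon$ is fixed, the optimum is therefore of order $n\log(es/n)$. The counting bound of [3, 4], applied to a block, gives only $n$.
- When $s\ge n$, a Gaussian matrix needs $\Omega(L/\varepsilon)$ rows for uniform recovery, whatever dither is chosen independently of it (Theorem 2).
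- For a fixed signal, success probability $9/10$ and $1/2<p\le3/4$, the optimal replacement for (1), over all random designs and decoders, is (Theorem 3)

$$m\asymp\frac1{(2p-1)^2}\left(r\log\frac{en}r+\log k+\frac{r+\log s}{\varepsilon}\right). \tag{2}$$

The main step in the uniform lower bounds is to find a long vector that can be rescaled without changing any bit. This is a covering problem for planks that avoid the origin, resembling the finite covering problems of Jamison [10] and Szegedy [11]. We use Dirichlet's pigeonhole argument, Bang's sign-switching argument [12], and a change of coordinates in the spirit of Forster [13].

Section 2 collects the tools, and Sect. 3 defines the two recovery problems. Section 4 proves the results and discusses the factor $k$. Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and set $\operatorname{sign}(0)=1$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. The usual binomial estimates give

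$$L\asymp r\log(en/r)\log(es/r), \tag{3}$$

where at least one of the two logarithms equals 1.

### 2.2 Semi-tensor product and some lemmas

For $A\in\mathbb R^{m\times n}$ and $x\in\mathbb R^{nk}$, the STP is $A\ltimes x=(A\otimes I_k)x$. Its entries are those of $Ax^{(1)},\dots,Ax^{(k)}$, where $x^{(l)}=(x_l,x_{k+l},\dots,x_{(n-1)k+l})$ is the $l$-th *block* of $x$.

We use three standard facts.

**(F1)** For each $t\ge1$, there is a binary code of length $t$, minimum distance at least $t/4$ and size at least $\max(2,e^{t/8})$. There is also a $1/2$-separated set of $r$-sparse unit vectors in $\mathbb R^n$ whose size has logarithm at least $cr\log(en/r)$. Both are Gilbert–Varshamov bounds.

**(F2)** If $M\ge v$, then $M$ polynomials of degree at most two in $v$ real variables have at most $(16eM/v)^v$ sign patterns, zeros included. This is Warren's bound; see [14].

**(F3)** For $1\le t\le n$, some matrix $G_t$ with at most $Ct\log(en/t)$ rows has the following property. For every $2t$-sparse $v\in\mathbb R^n$, at least $3/4$ of its rows $g$ satisfy

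$$\|v\|/10\le|\langle g,v\rangle|\le2\|v\|. \tag{4}$$

To see (F3), note that a Gaussian row satisfies (4) with probability above $0.87$. Halfspaces with $2t$-sparse normals have VC dimension $d\le Ct\log(en/t)$. On $M$ samples, their expected largest empirical deviation is at most $C\sqrt{d/M}$ [15, Sect. 8.3]. The indicator of (4) is a signed sum of four such halfspace indicators.

Our designs use classical logarithmic companding. For $0<\rho,\delta\le1$, define the *ladder*

$$\Theta(\rho,\delta)=\{\rho\sinh(j\delta):j\in\mathbb Z\}\cap(-2,2).$$

It has at most $C\delta^{-1}\log(e/\rho)$ elements. The *word* of $t\in\mathbb R$ is $(\operatorname{sign}(t-\theta))_{\theta\in\Theta}$. To measure the word of $\langle g,u\rangle$, repeat the row $g$ with dithers $-\theta$.

**Lemma 1** *If the words of $t,t'\in[-2,2]$ differ in $Z$ places, then $|t-t'|\le e^{Z+1}\delta(\rho+|t|)$.*

**Proof** Write $t=\rho\sinh\alpha$ and $t'=\rho\sinh\alpha'$, so that $|\alpha-\alpha'|\le(Z+1)\delta$. Integrating $\rho\cosh(\alpha+h)\le e^{|h|}(\rho+|t|)$ gives $|t-t'|\le(e^{(Z+1)\delta}-1)(\rho+|t|)$. Convexity in $\delta$ finishes the proof. □

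The next lemma is a variational form of Bang's argument [12]. Nazarov [16] also uses that argument with non-quadratic functions.

**Lemma 2** *Let $V(w)=F(w)-\sum_jc_j|\langle b_j,w\rangle-\lambda_j|$, with $F$ differentiable and $c_j>0$. Let $H>0$ and $0<h_0\le\infty$. Suppose that $w$ minimizes $V$ and that*

$$F(w+h)\le F(w)+\langle\nabla F(w),h\rangle+H\|h\|^2\qquad(\|h\|\le h_0).$$

*Then every $i$ with $c_i\|b_i\|\le Hh_0$ satisfies*

$$|\langle b_i,w\rangle-\lambda_i|\ge \frac{c_i\|b_i\|^2}{2H}.$$

**Proof** Put $z_j=\operatorname{sign}(\langle b_j,w\rangle-\lambda_j)$ and $Q(v)=F(v)-\sum_jc_jz_j(\langle b_j,v\rangle-\lambda_j)$. Then $Q\ge V$, with equality at $w$, so $\nabla Q(w)=0$. Reversing $z_i$ gives another upper bound on $V$. Hence

$$0\le V(w+h)-V(w)\le H\|h\|^2+2c_i|\langle b_i,w\rangle-\lambda_i|+2c_iz_i\langle b_i,h\rangle.$$

Take $h=-c_iz_ib_i/H$. □

## 3 Problem description

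Throughout, $2\le s\le nk$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. As in [1], the signal lies in

$$\mathbb K_s^*=\{x\in\mathbb R^{nk}:\|x\|=1,\ \|x\|_0\le s\}.$$

If $a_i$ is the $i$-th row of $A$, the observations are

$$y_i^{(l)}=\xi_i^{(l)}\operatorname{sign}\big(\langle a_i,x^{(l)}\rangle+\tau_i^{(l)}\big),\qquad i\le m,\quad l\le k.$$

The signs $\xi_i^{(l)}$ are independent of each other and of the design $(A,\tau)$. Each equals 1 with probability $p>1/2$, and we put $\beta=2p-1$. The design is non-adaptive. A decoder is any function $\hat x(y,A,\tau)$.

**Definition 1** The *uniform complexity* $m_{\rm u}$ is the least $m$ for which, when $p=1$, some design and decoder give $\|\hat x-x\|\le\varepsilon$ for all $x\in\mathbb K_s^*$.

**Definition 2** The *fixed-signal complexity* $m_{\rm f}$ is the least $m$ for which some random design and decoder give $P(\|\hat x-x\|\le\varepsilon)\ge9/10$ for each $x\in\mathbb K_s^*$.

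**Remark 1** We use (1) only as a benchmark, because its proof in [1] applies an identity for unit vectors to each block. Take dithers uniform on $[-1,1]$, as in [1, Remark 2]. Gaussian integration by parts gives

$$E[y_i^{(l)}a_i]=\beta\big(2\Phi(1/\|x^{(l)}\|)-1\big)x^{(l)},$$

where $\Phi$ is the normal distribution function. Blocks of norms $3/5$ and $4/5$ receive different multipliers. With this dither, the closed-form estimator of [1] therefore does not converge to such an $x$.

## 4 Main results

### 4.1 Vectors whose length is not observed

Let $0<\delta\le1/4$, and consider one block with dithers $\tau_i$. Call $u\in\mathbb R^n$ *$\delta$-clear* if

$$|\langle a_i,u\rangle+\tau_i|\ge2\delta|\tau_i|\qquad\text{for all }i.$$

Then all vectors $\lambda u$ with $|\lambda-1|\le\delta$ have the same bits. This is immediate for rows with $\tau_i=0$. For the other rows, $t=-\langle a_i,u\rangle/\tau_i$ satisfies $|t-1|\ge2\delta$, and

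$$(1-2\delta)(1+\delta)<1<(1+2\delta)(1-\delta).$$

**Lemma 3** *Let $q=\lfloor s/n\rfloor\ge1$. Suppose that at least half of the first $q$ blocks have a $\delta$-clear vector with norm in $[2/\sqrt q,1/4]$. Then two signals in $\mathbb K_s^*$ have the same noiseless bits and are more than $\delta/5$ apart.*

**Proof** The squared norms of these vectors sum to at least 2, and each is at most $1/16$. Greedily choose two disjoint groups whose squared norms have sums $S_1,S_2\in[1/4,5/16]$. Put the chosen vectors in their blocks. One of the first $q$ blocks is still unused, and we fill it with a vector of squared norm $1-S_1-S_2$. This defines $x\in\mathbb K_s^*$.

Form $x'$ by multiplying the first group by $\sqrt{1+\delta/(4S_1)}$ and the second by $\sqrt{1-\delta/(4S_2)}$. The norm, support and bits are unchanged. The second group alone gives $\|x-x'\|\ge\delta/(8\sqrt{S_2})>\delta/5$. □

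The following lemma is the main geometric step.

**Lemma 4** *For any $m$ rows and dithers, any $\rho>0$ and any $0<\delta\le1/4$, there is a $\delta$-clear vector $u$ with*

$$\frac\rho4\exp\left(-\frac{Cm}{n}\min\{1,\delta\log 2n\}\right)\le\|u\|\le\rho.$$

**Proof** Discard the rows with zero dither and put $b_i=-a_i/\tau_i$. We need $|\langle b_i,u\rangle-1|\ge2\delta$ for all $i$. We give one construction for each term of the minimum.

*First construction.* Color each point $v$ in the centered ball of radius $\rho/2$ by

$$\big(\lfloor2\langle b_i,v\rangle\rfloor\bmod4\big)_i.$$

Some color occupies at least a fraction $4^{-m}$ of the ball. By volume, it contains two points at distance at least $(\rho/4)4^{-m/n}$. Their difference $u$ has norm at most $\rho$, and $\langle b_i,u\rangle\in2\mathbb Z+(-1/2,1/2)$ for all $i$. So $u$ is $1/4$-clear.

*Second construction.* By rescaling, assume $\rho=\sqrt n$. Put $\kappa=320\delta$ and

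$$\phi(t)=\int_0^t\frac{dz}{(z+1/(4n))(1+\sqrt z)}.$$

Then $0\le\phi\le\log(4n+1)+2$. Choose $\Sigma$ to maximize

$$\log\det\Sigma-\kappa\sum_i\phi(b_i^T\Sigma b_i)\qquad\text{over }0\prec\Sigma\preceq I.$$

A maximizer exists because the objective tends to $-\infty$ as $\Sigma$ becomes singular. Comparison with $I$ gives

$$\log\det\Sigma\ge-C\delta m\log2n. \tag{5}$$

Write $v_i=\Sigma^{1/2}b_i$, $\sigma_i=\|v_i\|$ and $\gamma_i=\kappa\phi'(\sigma_i^2)/40$. For a unit vector $z$ and small $\eta>0$, the matrix $\Sigma^{1/2}(I-\eta zz^T)\Sigma^{1/2}$ is feasible. Differentiating at $\eta=0$ gives $\kappa\sum_i\phi'(\sigma_i^2)\langle v_i,z\rangle^2\le1$. Therefore

$$\sum_i\gamma_iv_iv_i^T\preceq I/40,\qquad \sum_i\gamma_i\sigma_i^2\le n/40. \tag{6}$$

Let $w_0$ be a top eigenvector of $\Sigma$ with norm $\sqrt n/2$. Let $w$ minimize

$$V(w)=\|w-w_0\|^2+\sum_i\gamma_i\big(|\langle v_i,w\rangle-1|-1-\sigma_i\big)^2.$$

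By (6),

$$\|w-w_0\|^2\le V(w_0)\le2\sum_i\gamma_i\big(\langle v_i,w_0\rangle^2+\sigma_i^2\big)\le n/16.$$

Thus $\|w\|\le\sqrt n$, and the component of $w$ along $w_0$ is at least $\sqrt n/4$. The vector $u=\Sigma^{1/2}w$ satisfies

$$\frac{\sqrt n}{4}(\det\Sigma)^{1/(2n)}\le\|u\|\le\sqrt n.$$

With (5), this is the required norm bound.

It remains to show that $u$ is clear. If $\sigma_i^2<1/(4n)$, then $|\langle b_i,u\rangle|=|\langle v_i,w\rangle|<1/2$, which suffices. For the other indices, expand the squares in $V$. By (6), Lemma 2 applies with $c_i=2\gamma_i(1+\sigma_i)$, $H=2$ and $h_0=\infty$. It gives

$$|\langle b_i,u\rangle-1|\ge\frac{\gamma_i(1+\sigma_i)\sigma_i^2}{2}
=\frac{\kappa}{80}\cdot\frac{\sigma_i^2}{\sigma_i^2+1/(4n)}\ge2\delta.\qquad\square$$

For random rows, the factor $\log2n$ can be avoided.

**Lemma 5** *Let the $a_i$ be independent and uniform on the sphere of radius $\sqrt n$. Fix the dithers and $\rho>0$, and put*

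$$\lambda_i=|\tau_i|/\rho,\qquad D=\sum_{i:\tau_i\ne0}\min(\lambda_i,1/\lambda_i).$$

*If $\delta(n+D)\le c_1n$, for a suitable absolute constant $c_1>0$, then with probability at least $1-e^{-n}/2$ there is a $\delta$-clear vector with norm in $[\rho/4,\rho]$.*

**Proof** Discard the rows with zero dither and put $b_i=-\operatorname{sign}(\tau_i)a_i$. We seek $u=\rho w$ with $|\langle b_i,w\rangle-\lambda_i|\ge2\delta\lambda_i$. Define three functions for each row:

| | $\lambda_i\le1$ | $\lambda_i>1$ |
|---|---|---|
| $\psi_i(t)$ | $\lambda_i(\lvert t-\lambda_i\rvert-1)^2$ | $(\lambda_i/2-\lvert t-\lambda_i\rvert)_+^2$ |
| $\Gamma_i(t)$ | $\lambda_it^2$ | $t^2\mathbf 1\{\lvert t\rvert\ge\lambda_i/4\}$ |
| $\tilde\Gamma_i(t)$ | $\lambda_it^2$ | $4(\lvert t\rvert-\lambda_i/8)_+^2$ |

The function $\tilde\Gamma_i$ is convex, and

$$\Gamma_i(t)\le\tilde\Gamma_i(t)\le4t^2,\qquad
\tilde\Gamma_i(t)\le C\min(\lambda_i,1/\lambda_i)(t^2+|t|^3).$$

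The even moments of $\langle b_i,v\rangle$ are at most those of $N(0,\|v\|^2)$. Using $e^z\le1+ze^z$, we obtain for $\|v\|\le2$

$$E\exp\big(\tilde\Gamma_i(\langle b_i,v\rangle)/128\big)\le1+C\min(\lambda_i,1/\lambda_i).$$

The unit ball lies in the convex hull of at most $5^n$ vectors of norm 2, obtained by doubling a $1/2$-net of the sphere. Apply Markov's inequality at each of them, and then use convexity. For some absolute $C_1\ge1$, with probability at least $1-e^{-n}/2$,

$$\sup_{\|v\|\le1}\sum_i\Gamma_i(\langle b_i,v\rangle)\le C_1(n+D). \tag{7}$$

Assume (7). Set $\kappa=8\delta$ and $c_1=1/(512C_1)$, so that $\kappa C_1(n+D)\le n/64$. Fix $w_0$ of norm $1/2$, and let $w$ minimize

$$V(w)=n\|w-w_0\|^2+\kappa\sum_i\psi_i(\langle b_i,w\rangle).$$

Since $0\le\psi_i\le2\Gamma_i+2\min(\lambda_i,1/\lambda_i)$, we have $V(w_0)\le n/16$. Hence $1/4\le\|w\|\le3/4$.

Put $c_i'=2\kappa\lambda_i$ if $\lambda_i\le1$, and $c_i'=\kappa\lambda_i$ otherwise. The function

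$$f_i(t)=\psi_i(t)+(c_i'/\kappa)|t-\lambda_i|$$

is continuously differentiable. Almost everywhere, its second derivative is $2\lambda_i$ in the first case and $2\cdot\mathbf 1\{|t-\lambda_i|<\lambda_i/2\}$ in the second. Consequently, for $0\le\eta\le1$,

$$f_i(t+\eta t')-f_i(t)-\eta t'f_i'(t)\le\eta^2\big(\Gamma_i(t)+\Gamma_i(t')\big).$$

Indeed, in the second case the left side is at most $\eta^2t'^2$, and it vanishes unless $\max(|t|,|t'|)\ge\lambda_i/4$.

By (7), Lemma 2 applies with coefficients $c_i'$, $H=2n$ and $h_0=1$. If $\lambda_i\le2\sqrt n$, then $c_i'\|b_i\|\le2n$, and so

$$|\langle b_i,w\rangle-\lambda_i|\ge\kappa\lambda_i/4=2\delta\lambda_i.$$

If $\lambda_i>2\sqrt n$, then $|\langle b_i,w\rangle|\le\lambda_i/2$, which also suffices. □

### 4.2 Uniform recovery

**Theorem 1** *For $2\le s\le nk$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\left(L+\frac r\varepsilon+\frac{L}{\varepsilon\log2n}\right)\le m_{\rm u}\le\frac{CL}{\varepsilon}.$$

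*The upper bound is attained with the same dithers in every block.*

**Proof** *Upper bound.* Let $T$ consist of $r$ and the powers $1,2,4,\dots$ below $r$. Put $\delta=\varepsilon/(40e)$. For each $t\in T$, measure every row of $G_t$ with the ladder $\Theta(\sqrt{t/s},\delta)$. By (3), the number of rows is at most

$$\frac C\varepsilon\sum_{t\in T}t\log\frac{en}t\log\frac{es}t
\le\frac{CL}{\varepsilon}\sum_{t\in T}\frac tr\left(1+\log\frac rt\right)^2\le\frac{CL}{\varepsilon}.$$

The decoder returns any $x'\in\mathbb K_s^*$ with the observed bits. Let $u,u'$ be the $l$-th blocks of $x,x'$, not both zero. Let $t_l$ be the least element of $T$ that is at least $\max(\|u\|_0,\|u'\|_0)$. It is at most twice this maximum, so $\sum_lt_l\le4s$.

Some row of $G_{t_l}$ satisfies (4) simultaneously for $u$, $u'$ and $u-u'$. Lemma 1 with $Z=0$ gives

$$\|u-u'\|\le10e\delta\big(\sqrt{t_l/s}+2\|u\|\big).$$

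Taking the Euclidean norm over blocks yields $\|x-x'\|\le40e\delta=\varepsilon$.

*Counting bounds.* This step follows [3, 4]. Placing the packing from (F1) in one block gives $m\ge cr\log(en/r)$.

Next choose $d=\max(r,2)$ coordinates lying in at most two blocks. On these coordinates, consider the unit vectors

$$\frac{(2z,1-\|z\|^2)}{1+\|z\|^2},\qquad z\in\mathbb R^{d-1},\quad\|z\|\le1. \tag{8}$$

This map multiplies distances by factors between 1 and 2. Its image therefore contains at least $(3\varepsilon)^{-(d-1)}$ points that are $3\varepsilon$-separated, and these need distinct bits. At most $2m$ bits vary, and each is the sign of a polynomial of degree at most two in $z$. By (F2),

$$\frac1{3\varepsilon}\le\frac{16e\max(2m,d-1)}{d-1}.$$

For small $\varepsilon_0$, this gives $m\ge cr/\varepsilon$.

*The bounds involving $L$.* Put $q=\lfloor s/n\rfloor$. If $q<2^{20}$, then $L\le Cr\log(en/r)\le Cr\log2n$, and the counting bounds suffice.

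Otherwise $L\asymp n\log q$. Take $\delta=10\varepsilon$. By Lemma 3, a successful design has a block with no $\delta$-clear vector of norm in $[2/\sqrt q,1/4]$. Lemma 4 with $\rho=1/4$ then forces

$$\frac1{16}\exp\left(-\frac{Cm}n\min\{1,\delta\log2n\}\right)<\frac2{\sqrt q}.$$

Rearranging gives $m\ge cL/\min\{1,\varepsilon\log2n\}$. □

**Theorem 2** *Suppose that $\max(2,n)\le s\le nk$ and $0<\varepsilon\le\varepsilon_0$. Let $A$ have independent standard Gaussian entries, and let $\tau$ have any distribution independent of $A$. If $m\le cL/\varepsilon$, then with probability at least $1-e^{-n}$, two signals in $\mathbb K_s^*$ have the same noiseless bits and are more than $2\varepsilon$ apart.*

**Proof** If $q=\lfloor s/n\rfloor<2^{20}$, then $L\le Cr$, and the counting argument above produces the two signals.

Otherwise, condition on $\tau$ and on the row norms. Rescale each row and its dithers so that the rows are uniform on the sphere of radius $\sqrt n$. No bit changes.

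For each block, average the quantity $D$ of Lemma 5 over $\rho\in[8/\sqrt q,1/4]$ with respect to $d\rho/\rho$. Since $\int_0^\infty\min(\lambda,1/\lambda)\,d\lambda/\lambda=2$, some $\rho$ in this interval has

$$D\le\frac{2m}{\log(\sqrt q/32)}.$$

If $c$ and $\varepsilon_0$ are small enough, Lemma 5 applies with $\delta=10\varepsilon$. By Markov's inequality, its conclusion fails for more than half of the first $q$ blocks with probability at most $e^{-n}$. Lemma 3 completes the proof. □

### 4.3 Recovery of a fixed signal under bit flips

The next design first finds a short list of coordinates by group testing, an idea taken from Flodin et al. [17]. Its direction estimate uses the local entropy method of Le Cam [18].

**Theorem 3** *For $2\le s\le nk$, $0<\varepsilon\le\varepsilon_0$ and $1/2<p\le3/4$,*

$$m_{\rm f}\asymp\beta^{-2}\left(r\log\frac{en}r+\log k+\frac{r+\log s}{\varepsilon}\right).$$

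*The upper bound holds for every $p\in(1/2,1]$.*

**Proof of the lower bound** Let $\mathcal P$ be a random family of $J\ge2$ signals, independent of the design, with pairwise distances above $2\varepsilon$. Draw $x,x'$ independently and uniformly from $\mathcal P$. Let $d_H$ count the noiseless bits on which they differ.

A successful decoder identifies $x$ within $\mathcal P$ with probability at least $9/10$. By Fano's inequality, the mutual information between $x$ and $y$, given $\mathcal P$ and the design, is at least $0.4\log J$. By convexity of relative entropy, it is at most $\beta\log\frac p{1-p}\,Ed_H\le3\beta^2Ed_H$. Thus

$$Ed_H\ge c\beta^{-2}\log J. \tag{9}$$

We apply (9) to four families.

(i) Put the packing from (F1) in one block. Since $d_H\le m$, we get $m\ge c\beta^{-2}r\log(en/r)$.

(ii) If $k\ge2$, put the first coordinate vector $e_1$ in any one block. Since $d_H\le2m$, we get $m\ge c\beta^{-2}\log k$.

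(iii) Restricting (8) to $\|z\|\le6\varepsilon$ gives at least $2^{d-1}$ points with pairwise distances between $3\varepsilon$ and $24\varepsilon$. Apply a uniformly random rotation of $\mathbb R^d$. A halfspace meets a great circle in an arc, so it separates a given rotated pair with probability at most $C\varepsilon$. Hence $Ed_H\le Cm\varepsilon$, and $m\ge c\beta^{-2}r/\varepsilon$.

(iv) Put $K=\min(s,k)$ and suppose that $K\ge2$. Let $t=4^j\le K/2$, with $j\ge0$. Choose $t$ disjoint ordered pairs of blocks uniformly at random, and choose $\alpha$ uniformly from $[\pi/6,\pi/4]$. For each word $z$ of the code in (F1), fill the $l$-th pair with

$$2^{-j}\cos(\alpha+5\varepsilon z_l)e_1,\qquad 2^{-j}\sin(\alpha+5\varepsilon z_l)e_1.$$

These are signals in $\mathbb K_s^*$, with pairwise distances at least $\sin(5\varepsilon/2)>2\varepsilon$. Their nonzero entries lie in $I_j=[2^{-j-1},2^{-j})$.

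Let $\mu_j$ be the expected number of bits of a uniformly random block that are nonconstant on $I_je_1$. A bit changes at most once along a line, so $\sum_j\mu_j\le m$. Averaging over $\alpha$ gives $Ed_H\le Ct\mu_j\varepsilon$. By (9), $\mu_j\ge c\beta^{-2}/\varepsilon$. Summing over $j$ gives $m\ge c\beta^{-2}\log K/\varepsilon$.

Finally, $s\le rK$, so $\log s\le r+\log K$. The four bounds give the claim. □

**Proof of the upper bound** Repeating each row and its dithers $O(\beta^{-2})$ times and taking majorities reduces the flip probability to some $\eta\le10^{-3}$. We count rows before this repetition. We use four independent groups of rows and decode each block $u$ separately.

*Step 1: zero blocks.* For a Gaussian vector $g$, the undithered rows $g$ and $-g$ almost surely both give $+1$ exactly when $u=0$. Repeat this test $O(\log2k)$ times. With probability at least $0.99$, majority vote classifies every block correctly. The decoder returns zero on blocks classified as zero.

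From now on, fix a nonzero block $u=\nu v$, where $\nu=\|u\|$.

*Step 2: a list of coordinates.* Use $O(\log(en/r)+1/\varepsilon)$ independent rounds. In each round, hash the coordinates independently and uniformly into $16r$ buckets, and apply the two-row zero test to each bucket. Let $S$ contain coordinate 1 and all coordinates whose bucket is reported nonzero in most rounds.

In one round, a coordinate is misclassified with probability at most $1/16+2\eta$. By Hoeffding's inequality, the number of rounds can be chosen so that its majority vote is wrong with probability at most $\varepsilon^2(r/n)^2$. The squared number of false positives is at most $n$ times their number. Therefore

$$E|S|^2\le Cr^2,\qquad E\|v_{S^c}\|^2\le\varepsilon^2. \tag{10}$$

*Step 3: the direction.* Use $M=\lceil r/\varepsilon\rceil$ undithered Gaussian rows. Condition on $S$ and put $\zeta=|S|/M$. Take a maximal $\zeta$-separated set of unit vectors supported on $S$. Let $\hat v$ be a member that disagrees with the fewest of these $M$ bits.

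Let $v_0$ be a member nearest to $v$, and put

$$\Delta=\zeta+\|v-v_0\|\le2\zeta+2\|v_{S^c}\|.$$

For another member $v'$ and one row, let $X$ be the disagreement indicator of $v_0$ minus that of $v'$. A Gaussian row separates two unit vectors with probability equal to their angle divided by $\pi$. If it separates only $v'$ from $v$, the conditional mean of $2^X$ is at most $3/4$. If it separates only $v_0$ from $v$, that mean is at most 2. Otherwise $X=0$. Thus

$$E2^X\le1-\|v'-v\|/13+\Delta.$$

If $\|v'-v\|\ge h\ge26\Delta$, Markov's inequality shows that $v'$ is selected with probability at most $e^{-Mh/26}$. At most $(1+4h/\zeta)^{|S|}$ members lie within $2h$ of $v$. Since $M\zeta=|S|$, for $h\ge C\Delta$ we get

$$P(h\le\|\hat v-v\|\le2h\mid S)\le e^{-Mh/52}\le e^{-h/(52\Delta)}.$$

Summing over dyadic $h$ and using (10) gives

$$E\|\hat v-v\|^2\le CE\Delta^2\le C\varepsilon^2. \tag{11}$$

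*Step 4: the norm.* For $1\le j\le\varepsilon^{-1/2}$, measure an independent Gaussian row $g_j$ with the ladder $\Theta(s^{-1/2},j^2\varepsilon)$. This takes $O(\log(es)/\varepsilon)$ rows in total.

The decoder selects the first $j$ with $1/2\le|\langle g_j,\hat v\rangle|\le1$. Each index qualifies independently with probability at least $1/4$. If none does, an event of probability at most $C\varepsilon^2$, set $\hat\nu=0$. Otherwise choose $\hat f\in[-2,2]$ whose word is nearest to the received word, and set $\hat\nu=\hat f/\langle g_j,\hat v\rangle$.

Let $f$ be $\langle g_j,u\rangle$ clipped to $[-2,2]$. Clipping does not change its word. Let $Z$ be the distance between the words of $f$ and $\hat f$. There are at most two words at each distance from the true one. Conditionally on $\hat v$ and the Gaussian rows,

$$P(Z=z)\le2(2\sqrt\eta)^z,\qquad\text{so}\qquad Ee^{2Z}\le C.$$

Put $W=|\langle g_j,v-\hat v\rangle|$. Given $\hat v$ and the selected $j$, the row $g_j$ is conditioned on an event of probability at least $1/4$. Hence $EW^2\le4\|v-\hat v\|^2\le16$ under this conditioning. Also $|f-\nu\langle g_j,\hat v\rangle|\le\nu W$, because clipping is a contraction and $|\nu\langle g_j,\hat v\rangle|\le1$. Lemma 1 gives

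$$|\hat\nu-\nu|\le2e^{Z+1}j^2\varepsilon\big(s^{-1/2}+\nu+\nu W\big)+2\nu W.$$

Index $j$ is selected with probability at most $(3/4)^{j-1}$. Together with (11), this yields

$$E\|\hat\nu\hat v-u\|^2\le C\varepsilon^2(\nu^2+1/s).$$

There are at most $s$ nonzero blocks, so these expectations sum to at most $C\varepsilon^2$. Markov's inequality and Step 1 give total error at most $C\varepsilon$ with probability at least $9/10$. Rescaling $\varepsilon$ and adding the row counts proves the bound. □

### 4.4 Discussion on the factor $k$

Fix the signal length $N=nk$ and a small constant accuracy. By Theorem 1, the least number of bits for noiseless uniform recovery is of order

$$km_{\rm u}\asymp
\begin{cases}
ks\log\dfrac{eN}{ks},&k\le N/s,\\[2mm]
N\log\dfrac{eks}{N},&k\ge N/s,
\end{cases}$$

with constants depending on that accuracy. The number of matrix entries is this quantity times $N/k^2$. This gives the trade-off between matrix size and bits that governs the choice of $k$ in [1].

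**Remark 2** When $s=N$, unquantized STP sensing needs $N$ measurements for every $k$, whereas uniform one-bit sensing needs order $N\log(ek)$ bits. Theorem 3 shows that this cost is tied to uniformity. For example, when $k=n$, $s=n^2$ and $\varepsilon$ is fixed, a fixed signal needs only $O(n)$ rows, even with a constant flip probability. Recovery of all signals needs $\Omega(n\log n)$ rows without any noise.

**Remark 3** The lower bounds in Theorems 1 and 3 never use that the blocks share a matrix. They hold for every block-diagonal design with $m$ rows per block.

## 5 Conclusion

For exactly sparse unit signals and small error, this paper determines the order of the fixed-signal complexity of STP-based 1-bit CS when $1/2<p\le3/4$. It also shows that the noiseless uniform complexity at fixed accuracy has order $\log\binom{n+s}{s}$.

When $n$ and $1/\varepsilon$ both grow, the bounds in Theorem 1 differ by a factor of at most $C\min\{1/\varepsilon,\log2n\}$. We have not closed this gap for arbitrary matrices. Theorem 2 shows that, for $s\ge n$, Gaussian matrices with independently chosen dithers cannot improve the order of the upper bound. Our decoders use exhaustive search, and the fixed-signal design relies on exact zeros. Efficient decoding and stability under noise before quantization are not addressed here.

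## References

1. J. Hou, X. Liu, Semi-tensor product-based one-bit compressed sensing. EURASIP J. Adv. Signal Process. (2023)
2. P.T. Boufounos, R.G. Baraniuk, 1-bit compressive sensing, in *Proc. CISS* (2008), pp. 16–21
3. L. Jacques, J.N. Laska, P.T. Boufounos, R.G. Baraniuk, Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. IEEE Trans. Inf. Theory 59, 2082–2102 (2013)
4. J. Acharya, A. Bhattacharyya, P. Kamath, Improved bounds for universal one-bit compressive sensing, in *Proc. ISIT* (2017), pp. 2353–2357
5. K. Knudson, R. Saab, R. Ward, One-bit compressive sensing with norm estimation. IEEE Trans. Inf. Theory 62, 2748–2758 (2016)
6. S. Dirksen, S. Mendelson, Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. J. Eur. Math. Soc. 23, 2913–2947 (2021)
7. J. Chen, A. Mazumdar, M. Yuan, Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750 (2026)
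8. D. Xie, H. Peng, L. Li, Y. Yang, Semi-tensor compressed sensing. Digit. Signal Process. 58, 85–92 (2016)
9. J. Maly, L. Palzer, Analysis of hard-thresholding for distributed compressed sensing with one-bit measurements. arXiv:1805.03486 (2018)
10. R.E. Jamison, Covering finite fields with cosets of subspaces. J. Combin. Theory Ser. A 22, 253–266 (1977)
11. B. Szegedy, Coverings of Abelian groups and vector spaces. J. Combin. Theory Ser. A 114, 20–34 (2007)
12. T. Bang, A solution of the "plank problem". Proc. Amer. Math. Soc. 2, 990–993 (1951)
13. J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. 65, 612–625 (2002)
14. N. Alon, Tools from higher algebra, in *Handbook of Combinatorics* (Elsevier, 1995)
15. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018)
16. F. Nazarov, The Bang solution of the coefficient problem. St. Petersburg Math. J. 9, 407–419 (1998)
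17. L. Flodin, V. Gandikota, A. Mazumdar, Superset technique for approximate recovery in one-bit compressed sensing. arXiv:1910.13971 (2019)
18. L. Le Cam, Convergence of estimates under dimensionality restrictions. Ann. Statist. 1, 38–53 (1973)
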